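\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{definitions}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\tr}{\operatorname{tr}}

\title[Fixed income and Lie brackets]
{Fixed Income and Lie Brackets: Risk-Sensitive Portfolio Growth at Large Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\bf Abstract.} We study the optimal long run growth rate $\rho(\theta)$ of a risk-sensitive investor in a nondegenerate diffusion factor model as the risk aversion $\theta$ tends to infinity. Suppose that the short rate has a single, well separated, nondegenerate minimum $r_0$, near which the model is smooth and the unhedgeable factor directions have constant dimension. If the Lie brackets of these directions first span the factor space there at length $s$, then
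\[
\rho(\theta)-r_0\sim C_*\,(2/\theta)^{s/(4s-2)},
\]
and we identify $C_*$. If they never span it, then $\theta^{1/4+\varepsilon}(\rho(\theta)-r_0)\to\infty$ for every $\varepsilon>0$. In a three-factor quadratic term structure model, we show that a rolling horizon bond guarantees a growth rate above $r_0$, and that an arbitrarily small dependence of its horizon on the factors can destroy every such guarantee.\par
{\bf Key words.} Risk-sensitive control, rolling horizon bonds, large risk aversion, H\"ormander's condition, impulse control.\par
{\bf AMS subject classification.} 91G10, 91G30, 93E20, 53C17.

\section{Introduction}

This paper concerns long run investment in markets whose returns are driven by economic factors, some of which can be hedged. Bielecki and Pliska \cite{bp1,bp2} studied the risk-sensitive criterion in a linear model. In \cite{bp2} the securities are correlated with the factors, so that rolling horizon bonds \cite{rut} can be among them. Nagai \cite{nagai} and Goel and Suresh Kumar \cite{gk} treated the nonlinear model
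\begin{equation}\label{model}
\left\{
\begin{array}{lll}
dS_0(t)&=&S_0(t)\,r(X(t))\,dt,\\
dS_i(t)&=&S_i(t)\,[a_i(X(t))\,dt+\sigma_i(X(t))\,dW(t)],\quad i=1,\dots,m,\\
dX(t)&=&\mu(X(t))\,dt+\Lambda(X(t))\,dW(t),\quad X(0)=x\in\R^n .
\end{array}
\right.
\end{equation}
In \cite{gk}, fixed income securities are accommodated by allowing $\sigma\Lambda^\top\neq0$.

We ask whether such a market actually provides a fixed income. The bank account guarantees the growth rate $r_0=\inf r$. How much more than $r_0$ is left to an investor whose risk aversion $\theta$ tends to infinity?

The answer depends on how the correlations vary with the factors. At each state, the factor shocks that cannot be hedged span a subspace $\cD(x)\subset\R^n$. Assume that $r$ has a single, well separated, nondegenerate minimum, near which the model is smooth and $\cD$ has constant dimension. Let $s$ be the least length at which Lie brackets of vector fields in $\cD$ span $\R^n$ at the minimum. Our results on the optimal growth rate $\rho(\theta)$ are as follows.
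\begin{itemize}
\item[(i)] If $s<\infty$, then $\rho(\theta)-r_0\sim C_*(2/\theta)^{s/(4s-2)}$ (Theorem \ref{main}). All the exponents $\frac12,\frac13,\frac3{10},\frac27,\dots$ occur. For $s\ge2$, the constant is the value of a linear program which describes ergodic impulse control of Brownian motion, with a jump cost homogeneous of degree $2/s$.
\item[(ii)] If $s=\infty$, then $\theta^{1/4+\varepsilon}(\rho(\theta)-r_0)\to\infty$ for all $\varepsilon>0$, and $\frac14$ is best possible (Theorem \ref{infinite}, Remark \ref{examples}). Thus the function $\rho$ determines $s$.
\item[(iii)] A perfectly hedgeable function of the factors, with nonzero gradient at the minimum and subject to a boundedness condition, yields a guaranteed rate above $r_0$ (Theorem \ref{income}). In contrast, a single bond fund whose log price, forward rate and horizon have independent gradients gives $s=2$, and we compute $C_*$ explicitly (Theorem \ref{fund}).
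\end{itemize}
With constant volatilities only $s=1$ and $s=\infty$ are possible, so the intermediate cases need the nonlinear model.

The closest earlier work on large risk aversion is the following. Wachter \cite{wachter} proved that, in a complete market with a fixed horizon, the optimal portfolio tends to the bond maturing at that horizon. Kaise and Sekine \cite{ks} considered the linear Gaussian model, where the growth rate can tend to $-\infty$, and obtained a differential game by letting the noise vanish at the same time. That superreplication prices are insensitive to unhedgeable factors is familiar from stochastic volatility models, see \cite{cpt}. Our case $s=1$ is a version of the classical harmonic approximation \cite{simon}, and is included for completeness. We know of no earlier result for $s\ge2$.

The proofs borrow from several sources. Ergodic control of Brownian motion and its linear programming form arise in problems with small intervention costs, see Cai, Rosenbaum and Tankov \cite{crt}. There the costs are part of the data, whereas our market has no frictions and the jump cost is produced by the brackets. Moving across a distribution by small loops is the basic device of nonholonomic motion planning \cite{jean}. Ergodic problems for such systems without noise are studied in \cite{cm}.

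Section 2 sets up the problem, and Section 3 gives two finite horizon bounds. Section 4 contains the asymptotics, and Section 5 applies them to bonds. Three lemmas are proved in the appendix.

\section{Problem Formulation}

In (\ref{model}), $W$ is a standard Brownian motion in $\R^{m+n}$ and $\sigma_i$ is the $i$th row of $\sigma$. We write $\bar1=(1,\dots,1)^\top$, and $C$ denotes constants that may change from line to line. The following assumptions are always in force.

\smallskip
\noindent{\bf (A1)} $\mu$ is Lipschitz, $\Lambda$ is bounded and Lipschitz, and $\sigma$ is measurable and locally bounded. The function $r$ is measurable with $|r(x)|\le C(1+|x|^2)$. Moreover $a-r\bar1=\sigma\lambda$ for a measurable $\lambda$ with $|\lambda(x)|\le C(1+|x|)$.

\noindent{\bf (A2)} $M=\Lambda\Lambda^\top$ is uniformly elliptic.
\smallskip

These conditions cover the bounded models of \cite{gk}, whose Lyapunov condition we do not use, as well as quadratic Gaussian models \cite{adg}.

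Let $\Pi(x)$ be the orthogonal projection onto the range of $\sigma(x)^\top$. Replacing $\lambda$ by $\Pi\lambda$, we assume $\lambda=\Pi\lambda$. Set
\begin{gather*}
\Gamma=\Lambda(I-\Pi),\qquad N=\Gamma\Gamma^\top,\qquad \cD(x)=\operatorname{range}N(x),\\
b=\mu-\Lambda\lambda,\qquad \cL u=b\cdot\nabla u+\tfrac12\tr(MD^2u).
\end{gather*}
Thus $N$ is the covariance of the unhedgeable factor noise.

\begin{definitions}
A strategy is a progressively measurable process $h$ with values in $\R^m$. It is {\bf admissible} if $\int_0^T|\sigma(X)^\top h|^2dt<\infty$ a.s.\ for all $T$. It is {\bf stationary} if $h(t)$ is a fixed function of $X(t)$.
\end{definitions}

The wealth satisfies $dV/V=r\,dt+h^\top\sigma\,(dW+\lambda\,dt)$, $V(0)=1$. With $q=\theta/2>0$, the criteria are
\[
J^T_\theta(x,h)=-\frac1q\ln E\,V(T)^{-q},\qquad
J_\theta(x,h)=\liminf_{T\to\infty}\frac1TJ^T_\theta(x,h).
\]
For every $x$, the optimal growth rate $\sup_hJ_\theta(x,h)$ lies between
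\[
\underline\rho(\theta)=\sup_{h\ \rm stationary}\ \inf_xJ_\theta(x,h)
\quad\mbox{and}\quad
\overline\rho(\theta)=\sup_x\limsup_{T\to\infty}\frac1T\sup_hJ^T_\theta(x,h).
\]
Statements about $\rho(\theta)$ are meant for both $\underline\rho(\theta)$ and $\overline\rho(\theta)$.

\begin{definitions}
The market offers a {\bf fixed income at rate $\varrho$} if, from some initial state, some admissible strategy satisfies $V(t)\ge c_0e^{\varrho t}$ for all $t\geq 0$ a.s., with a nonrandom $c_0>0$.
\end{definitions}

In that case $\overline\rho(\theta)\ge\varrho$ for every $\theta$.

\section{Finite Horizon Problem}

The two bounds of this section are forms of the usual verification and duality arguments; compare \cite{nagai,gr}. Put
\[
F_q[u]=r+\cL u-\tfrac12|\Pi\Lambda^\top\nabla u|^2-\tfrac q2\,\nabla u^\top N\nabla u .
\]

\begin{lemma}\label{verif}
Let $u\in C^2(\R^n)$ be bounded, and let $h$ be the stationary strategy of least norm with $\sigma^\top h=-\Pi\Lambda^\top\nabla u$. Then
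\[
J^T_\theta(x,h)\ge T\inf F_q[u]-2\|u\|_\infty .
\]
If $N\nabla u\equiv0$, the same bound holds for $\ln V(T)$, for all $T$ a.s.
\end{lemma}

\noindent{\bf Proof:} By It\^o's formula,
\[
d\big(\ln V+u(X)\big)=F_q[u]\,dt+\tfrac q2|\Gamma^\top\nabla u|^2dt+\nabla u^\top\Gamma\,dW .
\]
This gives the last assertion. It also shows that $\exp\{-q(\ln V+u(X)-\int F_q[u]\,dt)\}$ is a positive local martingale, hence a supermartingale, which gives the first. \hfill$\Box$

\medskip
For the opposite bound we enlarge the filtration by independent uniform random variables, revealed at deterministic times. This does not change $J^T_\theta(x,h)$.

\begin{lemma}\label{dual}
Let $r$ be bounded below and $q\ge2$. Let $\omega,\nu$ be progressively measurable, with $\sigma(X)\omega=0$ and $|\omega|\,|\nu|=0$. Suppose that there are deterministic times $0=t_0<t_1<\cdots\to\infty$ such that $|\omega|+|\nu|\le\Xi_j+C|X|$ on $[t_j,t_{j+1})$, where $\Xi_j$ is finite and known at time $t_j$. Then on each $[0,T]$ there is an equivalent probability $\mathbb P'$ under which $W'=W-\int(\omega+\nu-\lambda)\,dt$ is a Brownian motion, so that
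\begin{equation}\label{tilted}
dX=(b+\Lambda\omega+\Lambda\nu)\,dt+\Lambda\,dW' .
\end{equation}
Every admissible $h$ satisfies
\begin{equation}\label{cost}
J^T_\theta(x,h)\le E'\int_0^T\Big(r+\frac{|\omega|^2}{2q}+|\nu|^2+\frac{|\lambda|^2}q\Big)dt .
\end{equation}
\end{lemma}

\noindent{\bf Proof:} Given the past at $t_j$, the variable $\sup_{[t_j,t_{j+1}]}|X|$ has Gaussian tails by (A1). Novikov's condition therefore holds conditionally on short subintervals, and the Girsanov density is a martingale.

Assume that the right side of (\ref{cost}) is finite. Since $\sigma\omega=0$, we have $dV/V=r\,dt+h^\top\sigma(dW'+\nu\,dt)$. Hence
\[
V\exp\Big(-\int r\,dt-\int\nu\cdot dW'-\frac12\int|\nu|^2dt\Big)
\]
is a positive $\mathbb P'$-local martingale, and $E'\ln V(T)\le E'\int_0^T(r+\frac12|\nu|^2)dt$. By Jensen's inequality,
\[
J^T_\theta(x,h)\le E'\ln V(T)+\frac1{2q}E'\int_0^T|\omega+\nu-\lambda|^2dt .
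\]
Finally $|\omega+\nu-\lambda|^2\le|\omega|^2+2|\nu|^2+2|\lambda|^2$, because $\omega\cdot\lambda=0$ and $|\omega||\nu|=0$. \hfill$\Box$

\medskip
One can view $(\omega,\nu)$ as the control of an opponent who tries to keep the short rate low. For large $q$, moving the factors along $\cD$ costs this opponent very little.

\section{Infinite Horizon Problem}

We place the minimum of $r$ at the origin and add two assumptions.

\smallskip
\noindent{\bf (A3)} $r$ is $C^\infty$ near $0$, $H=D^2r(0)$ is positive definite, and $\inf_{|x|\ge\varepsilon}r(x)>r_0:=r(0)$ for every $\varepsilon>0$.

\noindent{\bf (A4)} Near $0$, the matrices $\Lambda$ and $\Pi$ are $C^\infty$ and $N$ has constant rank $k$.
\smallskip

Near $0$ write $N=\sum_{i=1}^kY_iY_i^\top$, with smooth and linearly independent vector fields $Y_i$. With $N^+$ the pseudoinverse, the vectors $e_i=\Gamma^\top N^+Y_i$ satisfy
\begin{equation}\label{ei}
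\sigma e_i=0,\qquad \Lambda e_i=Y_i,\qquad e_1,\dots,e_k\ \mbox{ are orthonormal}.
\end{equation}
Let $\cD^j$ be the span at $0$ of the brackets of the $Y_i$ of length at most $j$, so that $\cD^1=\cD(0)$. The {\bf step} is $s=\inf\{j:\cD^j=\R^n\}$.

If $s=1$, let $Q$ be the positive definite solution of $QN(0)Q=H$, and set
\[
C_*=\tfrac12\tr(M(0)Q).
\]
We now define $C_*$ for $2\le s<\infty$. This range of $s$ is assumed in Lemmas \ref{limit}--\ref{test}.

\medskip
\noindent{\bf Coordinates.} A path of the fields $Y_i$ is a solution of $\dot x=\sum v_iY_i(x)$ with a bounded measurable control $v$. Its length is $\int|v|\,dt$. Define weights $s_1\le\dots\le s_n=s$ by $\#\{j:s_j\le i\}=\dim\cD^i$, and dilations $D_\ell y=(\ell^{s_j}y_j)_j$. The order of a function $f$ is the least $p$ such that some $Y_{i_1}\cdots Y_{i_p}f(0)$ is nonzero. Local coordinates $y$ are privileged if each $y_j$ has order at least (and then exactly) $s_j$.

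We use the following facts, which hold for any finite bracket generating family of smooth fields. For (F1) and (F2) see \cite{bel} and \cite[Chapters 1, 2]{jean}. Fact (F3) follows from \cite[Theorem 1.4(ii),(iii)]{aln}.
\begin{itemize}
\item[(F1)] Privileged coordinates exist. In them, the order of a function is the least weighted degree in its Taylor series. As $\ell\to0$, the fields $Y_i^\ell(y)=\ell D_\ell^{-1}Y_i(D_\ell y)$ converge in $C^\infty_{loc}$ to bracket generating fields $\hat Y_i$. The $j$th component of $\hat Y_i$ is a weighted homogeneous polynomial of degree $s_j-1$.
\item[(F2)] A point $p$ near $0$ is joined to $0$ by a path of the $Y_i$ of length at most $C|p|^{1/s}$. The length distance of the $\hat Y_i$ is finite and continuous on $\R^n\times\R^n$.
\item[(F3)] If $y_\ell$ and $y'_\ell$ have the same limit as $\ell\to0$, they are joined by a path of the $Y^\ell_i$ of length $o(1)$.
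\end{itemize}

Write $y=(\xi,w)\in\R^k\times\R^{n-k}$, and let $z\in\R^d$ be the part of $w$ of weight $s$. We denote by $(0,z)$ the point whose other coordinates vanish. We normalize the coordinates in two ways.

First, with $H_1=(Y_i(0)^\top HY_j(0))_{ij}$, take $\xi=H_1^{-1}(Y_1r,\dots,Y_kr)^\top$. Then $(Y_i\xi_l(0))_{il}=I$, and $\ker d\xi(0)$ is the $H$-orthogonal complement of $\cD^1=\ker dw(0)$.

Second, define $\beta_{lj}(w)$ by $Y_iw_j(0,w)=\sum_lY_i\xi_l(0,w)\beta_{lj}(w)$, and replace $w_j$ by $w_j-\sum_l\xi_l\beta_{lj}(w)$. By (F1), $\beta_{lj}$ has order at least $s_j-1\ge1$, so the new coordinates are privileged.

With $|\xi|_H^2=\xi^\top H_1\xi$ and a positive definite $H_2$, we now have
\begin{equation}\label{normal}
\left\{
\begin{array}{l}
r-r_0=\frac12|\xi|_H^2+\frac12w^\top H_2w+O(|y|^3),\\[3pt]
Y_iw_j=0\ \mbox{ on }\{\xi=0\},\\[3pt]
\hat Y_i=\partial_{\xi_i}+\alpha_i(\xi,w)\cdot\nabla_w,\quad \alpha_i(0,w)=0,\quad\alpha_i\mbox{ independent of }z .
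\end{array}
\right.
\end{equation}
We write $\hat YG=(\hat Y_1G,\dots,\hat Y_kG)$, and similarly $Y^\ell G$.

\medskip
\noindent{\bf The limit problem.} Taking infima over paths of the $\hat Y_i$ from $y$ to $y'$, of any duration, set
\begin{equation}\label{agmon}
\dd(y,y')=\inf\int|\xi|_H|v|\,dt=\inf\frac12\int\big(|\xi|_H^2+|v|^2\big)dt .
\end{equation}
The two infima agree, as one sees by running a path at speed $(|\xi|_H^2+\varepsilon^2)^{1/2}$. By (F2), $\dd$ is a finite continuous pseudometric. It is invariant under translations in $z$, and $\dd(D_\ell y,D_\ell y')=\ell^2\dd(y,y')$.

By (\ref{normal}), $\big|\hat Y|y|^2\big|\le C|\xi|_H$ on the unit ball. Hence $\dd(0,y)\ge1/C$ for $|y|\ge1$. By scaling, $\dd(0,\cdot)$ is positive off the origin and tends to infinity at infinity. Therefore
\[
c(z)=\dd(0,(0,z))
\]
is continuous, subadditive and positive for $z\ne0$, with $c(tz)=|t|^{2/s}c(z)$.

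Let $\pi=dz(0)$, a $d\times n$ matrix in the original coordinates, and put
\[
A=\pi M(0)\pi^\top,\quad K=(\pi H^{-1}\pi^\top)^{-1},\quad
\cA g=\tfrac12\tr(AD_z^2g),\quad U(z)=\tfrac12z^\top Kz .
\]
Note that $U(z)$ is the minimum of $\frac12x^\top Hx$ over $\pi x=z$. It is attained at $\iota z:=H^{-1}\pi^\top Kz$. Let $\cG$ be the set of $g\in C_c^\infty(\R^d)$ with $g(z)-g(z')\le c(z-z')$ for all $z,z'$. Define
\begin{equation}\label{Cstar}
C_*=\sup_{g\in\cG}\ \inf_{z\in\R^d}\ \big[U(z)+\cA g(z)\big].
\end{equation}
This is the dual linear program for controlling a Brownian motion of covariance $A$, with running cost $U$ and jump cost $c$.

\medskip
\noindent{\bf Scales.} Put
\begin{equation}\label{scales}
\ell=q^{-1/(8s-4)},\quad\delta=\ell^s,\quad\gamma=\delta/\ell,
\qquad\mbox{so that}\quad q^{-1/2}\ell^2=\delta^4 .
\end{equation}
Then $\gamma\to0$ and $\delta^2=q^{-s/(4s-2)}$. The choice is explained as follows. The noise moves $z$ by $\delta$ in time $\delta^2$, during which the opponent pays about $\delta^4$. Undoing this move takes a loop of size $\ell$ along $\cD$, which costs about $q^{-1/2}\ell^2$.

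The next three lemmas are proved in the appendix.

\begin{lemma}\label{limit}
We have $0<C_*<\infty$. There is a probability $\fm$ on $\R^d$, with $\int U\,d\fm\le C_*$, which has the following property. For every $\Delta>0$ there is a Markov kernel $\mathsf K$ such that, if $Z\sim\fm$ and $B\sim\mathcal N(0,\Delta A)$ are independent and $Z'$ is drawn from $\mathsf K(Z+B,\cdot)$, then
\[
Z'\sim\fm,\qquad E\,c(Z'-Z-B)\le\Delta\Big(C_*-\int U\,d\fm\Big).
\]
\end{lemma}

Call a compactly supported function $G$ on $\R^n$ a {\bf test function} if it is smooth in $w$, if $G$ and all its $w$-derivatives are Lipschitz on $\R^n$, and if $|\hat YG|\le|\xi|_H$ a.e.

\begin{lemma}\label{extension}
For every $g\in\cG$ and $\eta>0$ there is a test function $G$ with $|\cA G(0,z)-\cA g(z)|\le\eta$ for all $z$.
\end{lemma}

Fix a smooth cutoff $0\le\chi\le1$, equal to $1$ near $0$ and supported in a small neighborhood of $0$.

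\begin{lemma}\label{steer}
There is a ball $\cB$ centered at $0$ with the following property. For every $\eta>0$ and all large $q$, any $p,p'\in\cB$ are joined in time $\gamma\delta^2$ by a path $x(\cdot)$ of the fields $\chi Y_i$, of length less than $1$, with
\begin{multline}\label{steercost}
\int\Big(r(x(t))-r_0+\frac{|v|^2}{2q}\Big)dt\\
<\delta^4\Big[c\Big(\frac{\pi(p'-p)}\delta\Big)+\eta\Big(1+\frac{|p|^2+|p'|^2}{\delta^2}\Big)\Big].
\end{multline}
\end{lemma}

\begin{lemma}\label{test}
For every test function $G$,
\[
\liminf_{q\to\infty}\delta^{-2}\big(\underline\rho(\theta)-r_0\big)\ge I_G:=\inf_z\,[U(z)+\cA G(0,z)] .
\]
\end{lemma}

\noindent{\bf Proof:} We use only (A3), (\ref{normal}) and the convergence $Y^\ell_i\to\hat Y_i$. By (\ref{normal}), $|\nabla_\xi G|\le C|\xi|$. Let $G^\ell$ be the convolution of $G$, in $\xi$ only, with a mollifier of radius $\gamma^2$. Then $G^\ell$ is smooth, its support lies in a fixed compact set, and
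\[
|\hat YG^\ell|\le|\xi|_H+C\gamma^2,\quad
|\nabla_\xi G^\ell|\le C(|\xi|+\gamma^2),\quad
|D^2_\xi G^\ell|\le C(1+\gamma^{-2}|\xi|).
\]
All other derivatives of order at most two are uniformly bounded, and $\cA G^\ell\to\cA G$ uniformly. The $w$-components of $Y_i^\ell-\hat Y_i$ vanish on $\{\xi=0\}$ and tend to zero in $C^1_{loc}$, so they are $o(1)|\xi|$ on the support. Hence
\begin{equation}\label{YG}
|Y^\ell G^\ell|\le(1+o(1))|\xi|_H+C\gamma^2 .
\end{equation}

Fix $\vartheta\in(0,1)$ and let $u(y)=\vartheta\delta^4G^\ell(D_\ell^{-1}y)$, extended by zero. We estimate the terms of $F_q[u]$ uniformly in $y$. Since $q\delta^8=\ell^4$ and $\ell\gamma^2=\gamma\delta$, (\ref{YG}) gives
\[
\frac q2\nabla u^\top N\nabla u=\frac{\vartheta^2\ell^2}2|Y^\ell G^\ell|^2(D_\ell^{-1}y)
\le\frac{\vartheta^2+o(1)}2|\xi|_H^2+o(\delta^2).
\]
Next, $|\nabla u|=O(\delta^3)$ and
\[
|D_\xi^2u|\le C(\gamma^2\delta^2+\gamma\delta|\xi|)\le o(1)(\delta^2+|\xi|^2).
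\]
The remaining second derivatives of $u$, apart from $D_z^2u$, are $O(\ell\delta^2)$. As the support of $u$ shrinks to $0$,
\[
\cL u\ge\vartheta\delta^2\cA G(D_\ell^{-1}y)-o(1)(\delta^2+|\xi|^2).
\]

On a fixed neighborhood of $0$ we have $r-r_0\ge\frac\vartheta2(|\xi|_H^2+w^\top H_2w)$. There, for large $q$,
\[
F_q[u]-r_0\ge\frac{\vartheta-\vartheta^2}4|\xi|_H^2
+\vartheta\Big[\frac12w^\top H_2w+\delta^2\cA G(D_\ell^{-1}y)\Big]-o(\delta^2).
\]
If $|y|\ge R\delta$, with $R$ large and fixed, the right side exceeds $\vartheta\delta^2I_G$. If $|y|\le R\delta$, then $D_\ell^{-1}y=(0,z/\delta)+O(\ell)$. Since $\frac12w^\top H_2w\ge U(z)$, the right side is then at least $\delta^2(\vartheta I_G-o(1))$. Outside the neighborhood, $F_q[u]-r_0=r-r_0$ is bounded away from zero. Apply Lemma \ref{verif} and let $\vartheta\uparrow1$. \hfill$\Box$

\begin{theorem}\label{main}
Assume (A1)--(A4) and $1\le s<\infty$. Then, as $\theta\to\infty$,
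\[
\rho(\theta)=r_0+(C_*+o(1))\Big(\frac2\theta\Big)^{s/(4s-2)} .
\]
The constant $C_*\in(0,\infty)$ depends neither on $\mu$ nor on the market price of risk $\lambda$.
\end{theorem}

\noindent{\bf Proof:} Let first $s\ge2$. The lower bound follows from Lemmas \ref{extension} and \ref{test}. For the upper bound we construct $(\omega,\nu)$ in Lemma \ref{dual}. By cost we mean the integral in (\ref{cost}) with $r-r_0$ in place of $r$.

\smallskip
{\it Step 1: the control.} Fix $\Delta,\eta\in(0,1]$ and $R>0$. Let $t_j=j(\gamma+\Delta)\delta^2$ and $t_j'=t_j+\gamma\delta^2$. On the free intervals $[t'_j,t_{j+1})$ take $\omega=\nu=0$, and put
\[
B_j=\delta^{-1}\pi\Lambda(0)\int_{t'_j}^{t_{j+1}}(dW+\lambda\,dt).
\]
Using a fresh uniform variable each time, draw $Z_0$ from $\fm$ at time $0$, and $Z_{j+1}$ from $\mathsf K(Z_j+B_j,\cdot)$ at time $t_{j+1}$. Let $\bar Z_j=Z_j1_{\{|Z_j|\le R\}}$. On $[t_j,t_j')$ we steer $X$ towards $p_j=\delta\,\iota\bar Z_j$.

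If $X(t_j)\in\cB$, apply Lemma \ref{steer} with $p=X(t_j)$ and $p'=p_j$. To choose the control measurably, fix a sequence of bounded controls that is dense in $L^2$. Take its first member $v$ that has length less than $1$, satisfies (\ref{steercost}), and whose path $x(\cdot)$ from $p$ ends within $\delta^2$ of $p_j$. One exists because the inequalities are strict. Set
\[
\omega=\chi(X)\sum_iv_i(t-t_j)e_i(X),\qquad\nu=0 .
\]
If $X(t_j)\notin\cB$, set
\[
\omega=0,\qquad\nu=\Lambda^\top M^{-1}\Big[\frac{p_j-X(t_j)}{\gamma\delta^2}-b\Big].
\]
Lemma \ref{dual} applies. Under $\mathbb P'$, the variable $B_j$ is $\mathcal N(0,\Delta A)$ and independent of the past at $t_j'$. Each fresh variable remains uniform and independent of the past, since the density up to the time when it is revealed does not involve it. Thus Lemma \ref{limit} applies to every triple $(Z_j,B_j,Z_{j+1})$.

\smallskip
{\it Step 2: the state.} The following estimates hold in every $L^p(\mathbb P')$, $p<\infty$, uniformly in $j$. Suppose $X(t_j)\in\cB$. The fields $\chi Y_i$ are Lipschitz and $\int|v|<1$. So (\ref{tilted}), (\ref{ei}) and Gronwall's lemma give
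\begin{equation}\label{gronwall}
\sup_{[t_j,t'_j]}|X(t)-x(t-t_j)|\le C\Big(\gamma\delta^2+\sup_{[t_j,t'_j]}\Big|\int_{t_j}^t\Lambda\,dW'\Big|\Big)=O(\gamma^{1/2}\delta).
\end{equation}
If $X(t_j)\notin\cB$, then $X$ is the linear interpolation from $X(t_j)$ to $p_j$ plus $\int_{t_j}^t\Lambda\,dW'$. In both cases $X(t_j')=p_j+o(\delta)$. On the free interval, (A1) then gives
\begin{equation}\label{free}
X(t)=p_j+\Lambda(0)\big(W'(t)-W'(t_j')\big)+o(\delta).
\end{equation}
In particular $X(t_{j+1})=O(\delta)$ and $\pi X(t_{j+1})/\delta=\bar Z_j+B_j+o(1)$.

\smallskip
{\it Step 3: the cost.} The first cycle has finite expected cost, so let $j\ge1$. On $\{X(t_j)\notin\cB\}$ the conditional cost of steering is at most $C(\gamma\delta^2)^{-1}(1+|X(t_j)|^2)$. The probability of this event is smaller than any power of $\delta$, so it contributes $o(\delta^4)$. The term $|\lambda|^2/q$ also contributes $o(\delta^4)$ per cycle.

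We have $r(x)-r_0\le\frac12x^\top Hx+C|x|^3$ on $\R^n$. By (\ref{free}), the expected cost of a free interval is at most
\[
\Delta\delta^4\Big(\int U\,d\fm+\frac\Delta4\tr(HM(0))+o(1)\Big).
\]

For $x$ in the support of $\chi$ we have $|\nabla r(x)|^2\le C(r(x)-r_0)$. Together with the quadratic growth of $r$, this gives
\[
r(x')-r_0\le(1+\eta)(r(x)-r_0)+C_\eta|x'-x|^2\qquad(x'\in\R^n).
\]
By (\ref{gronwall}), the last term contributes $O(\gamma^2\delta^4)$ over a steering interval. Use (\ref{steercost}), Step 2 and $|c(z)-c(z')|\le C|z-z'|^{2/s}$. The expected cost of steering is at most
\[
(1+\eta)\delta^4\big[E'c(\bar Z_j-\bar Z_{j-1}-B_{j-1})+C\eta+o(1)\big],
\]
where $C$ does not depend on $\Delta,\eta,R$. Removing the truncation changes the expectation by at most $2\int_{|z|>R}c\,d\fm$. Divide by the cycle length $(\gamma+\Delta)\delta^2$ and use Lemma \ref{limit}:
\begin{multline*}
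\limsup_{q\to\infty}\frac{\overline\rho(\theta)-r_0}{\delta^2}\le\int U\,d\fm+C\Delta\\
+(1+\eta)\Big[C_*-\int U\,d\fm+\frac1\Delta\Big(C\eta+2\int_{|z|>R}c\,d\fm\Big)\Big].
\end{multline*}
Let $\eta\to0$ and $R\to\infty$, and then $\Delta\to0$. This proves the theorem for $s\ge2$.

\smallskip
{\it Step 4: the case $s=1$.} Here $\delta=q^{-1/4}$. For $\vartheta\in(0,1)$ take $u=\vartheta\delta^2u_0$, where $u_0=\Phi(\frac12x^\top Qx)$. The smooth function $\Phi$ satisfies $0\le\Phi'\le1$, $\Phi'=1$ near $0$, and $\Phi'=0$ beyond a level so small that $\frac q2\nabla u^\top N\nabla u\le\vartheta(r-r_0)$. Then
\[
F_q[u]-r_0\ge(1-\vartheta)(r-r_0)+\vartheta\delta^2\cL u_0-C\delta^4 .
\]
The function $\cL u_0$ is bounded and tends to $C_*$ at $0$. Lemma \ref{verif} gives the lower bound.

For the upper bound, let $\omega=-q^{1/2}\Gamma^\top N^{-1}N(0)QX$ while $X$ is in a small ball around $0$, and let $\nu=-q^{1/2}\Lambda^\top M^{-1}N(0)QX$ otherwise. The drift in (\ref{tilted}) is $b-q^{1/2}N(0)QX$. It\^o's formula for $(X^\top QX)^p$ gives $\limsup_tE'|X(t)|^{2p}\le C_p\delta^{2p}$ for large $q$. For $p=1$ it also shows that the long time averages of $E'X^\top HX$ are $\delta^2(C_*+O(\delta))$. The cost rate is at most $X^\top HX+C(|X|^3+q|X|^8+q^{-1})$, and the bound follows. \hfill$\Box$

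\begin{theorem}\label{infinite}
Assume (A1)--(A4) and that the step is infinite. Then $\theta^{1/4+\varepsilon}(\rho(\theta)-r_0)\to\infty$ for every $\varepsilon>0$.
\end{theorem}

\noindent{\bf Proof:} Fix an integer $s\ge2$. Add a variable $x_{n+1}$, and consider the fields $Y_i$, $\partial_{n+1}$ and $x_{n+1}^{s-1}\partial_j$, $j\le n$. At the origin, their brackets of length at most $i<s$ span $\cD^i\oplus\R\partial_{n+1}$. Those of length at most $s$ span $\R^{n+1}$. So this family has step $s$.

Take privileged coordinates for it, with $x_{n+1}$ and the functions $\xi$ above as the coordinates of weight one. Modify $w$ as before, computing $\beta_{lj}$ on $\{x_{n+1}=0\}$, and restrict to this hyperplane. We obtain coordinates on $\R^n$ with largest weight $s$, in which $Y_iy_j$ has weighted order at least $s_j-1$. Hence the $Y_i^\ell$ converge and (\ref{normal}) holds. This is all that the proof of Lemma \ref{test} needs.

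Let $\Phi\in C_c^\infty(\R)$ with $\Phi(t)=t$ near $0$. For small $\eta>0$, the function $G=\eta\Phi(|y|^2)$ is a test function with $I_G>0$. Therefore $\liminf q^{s/(4s-2)}(\underline\rho(\theta)-r_0)>0$. Since $s$ is arbitrary, the theorem follows. \hfill$\Box$

\medskip
The limit problem can be solved when $d=1$. For $s=2$ it is the classical singular control problem, see \cite{crt}.

\begin{theorem}\label{explicit}
In Theorem \ref{main} let $s\ge2$ and $d=1$. Put $p=2/s$ and $\kappa=c(1)$. Then, with $0^0=1$,
\[
C_*=\frac{4-p}2\Big[\kappa^2A^2\Big(\frac K{12}\Big)^{2-p}(1-p)^{p-1}\Big]^{1/(4-p)} .
\]
\end{theorem}

\noindent{\bf Proof:} Let $C'$ be the infimum over $0\le z_1<z_2$ of
\begin{equation}\label{band}
\frac{K(z_1^2+z_2^2)}{12}+\frac{\kappa A(z_2-z_1)^p}{z_2^2-z_1^2}.
\end{equation}
This expression is convex in the logarithms of $z_2-z_1$ and $z_2+z_1$. It is minimal when $(z_2-z_1)^2=(1-p)(z_2+z_1)^2$ (in the limit, if $p=1$) and $K(z_1+z_2)^2/12$ equals its second term. This gives the stated value for $C'$.

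Consider the even trapezoidal probability density that is constant on $[0,z_1]$ and decreases linearly to $0$ at $z_2$. For $g\in\cG$, two integrations by parts show that the integral of $U+\cA g$ against it is at most (\ref{band}). So $C_*\le C'$.

Conversely, let $g(z)=(C'z^2-Kz^4/12)/A$ for $z^2\le6C'/K$, and extend $g$ by a constant. Then $g\in C^{1,1}$ is nondecreasing in $|z|$, and $U+\cA g\ge C'$ a.e. The definition of $C'$ gives $g(z_2)-g(z_1)\le\kappa(z_2-z_1)^p$ for $0\le z_1<z_2$. Subtracting a constant and mollifying, we get $C_*\ge C'$. \hfill$\Box$

\begin{remark}\label{examples}
Every step occurs with bounded coefficients and uniformly elliptic $\sigma\sigma^\top$. If $\sigma\Lambda^\top=0$, then $s=1$. For the other steps take $n=3$, $m=2$, $\mu=0$, $\lambda=0$, $\Lambda=(I_3,0)$, $r=1+|x|^2/(1+|x|^2)$ and
\[
\sigma_1=(0,-\phi(x_1),1,0,0),\qquad\sigma_2=(0,0,0,1,0).
\]
Then $\cD$ is spanned by $\partial_1$ and $\partial_2+\phi(x_1)\partial_3$. The choice $\phi=\sin^{s-1}$ gives step $s\geq2$. All these markets have the same coefficients at the origin.

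The choice $\phi(t)=e^{-1/t^2}$ gives infinite step. A rectangular loop with sides $t_1,t_2$ in the $(x_1,x_2)$ plane shifts $x_3$ by $\phi(t_1)t_2$. So every point of a small ball $\cB$ is joined to $0$ by a path of the $\chi Y_i$ of length less than $1$. Run in time $q^{-1/2}$, this path costs $O(q^{-1/2})$. Use it in Steps 1--3 above, with $\delta=\gamma=q^{-1/8}$, $\Delta=1$ and all $p_j=0$. Each cycle costs $O(\delta^4)$, so $\rho(\theta)-r_0=O(\theta^{-1/4})$. Thus the exponent in Theorem \ref{infinite} is sharp, and infinite step alone does not give a fixed income above $r_0$.
\end{remark}

\section{Fixed Income Securities}

The absence of a fixed income does not require any assumption on the minima of $r$.

\begin{corollary}\label{noincome}
Assume (A1)--(A2). Let $x_*$ be a point of continuity of $r$ at which (A4) holds with finite step. Then $\limsup_{\theta\to\infty}\rho(\theta)\le r(x_*)$. In particular, there is no fixed income at a rate above $r(x_*)$.
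\end{corollary}

\noindent{\bf Proof:} Given $\varepsilon>0$, we have $r\le\tilde r:=r(x_*)+\varepsilon+C_\varepsilon|x-x_*|^2$. Replacing $r$ by $\tilde r$, with the same $\sigma$ and $\lambda$, increases the wealth of every strategy. Apply Theorem \ref{main} to the new market. \hfill$\Box$

\begin{theorem}\label{income}
Assume (A1)--(A3). Let $\psi\in C^2(\R^n)$ satisfy $N\nabla\psi\equiv0$ and $\nabla\psi(0)\ne0$. Suppose that $\nabla\psi$ and $\cL\psi$ are bounded on $\{|\psi-\psi(0)|\le1\}$. Then one stationary strategy gives a fixed income at a rate $\varrho>r_0$, from every initial state.
\end{theorem}

\noindent{\bf Proof:} Let $u_0=\Phi(\psi-\psi(0))$, where $\Phi\in C_c^\infty(-1,1)$ and $\Phi(t)=t^2$ near $0$. Then $N\nabla u_0\equiv0$, the functions $\nabla u_0$ and $\cL u_0$ are bounded, and $\cL u_0\ge c_1>0$ on a ball around $0$. On this ball $F_q[\varepsilon u_0]\ge r_0+c_1\varepsilon-C\varepsilon^2$. Outside it $F_q[\varepsilon u_0]\ge r_0+c_2-C\varepsilon$, with $c_2>0$. Take $\varepsilon$ small and use the last assertion of Lemma \ref{verif}. \hfill$\Box$

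\medskip
Now let $P(\tau,x)$ be the price of the zero-coupon bond with time to maturity $\tau$. Consider a fund that keeps its capital in the bond with time to maturity $\tau(X(t))$. We assume that $P$ and $\tau(\cdot)$ are smooth and positive. The volatility of the fund is
\[
\sigma=\beta^\top\Lambda,\qquad\beta(x)=(\nabla_x\ln P)(\tau(x),x).
\]
The investor trades this fund and the bank account only, so $m=1$. Write $\psi(x)=\ln P(\tau(x),x)$ for the log price of the bond held, and $f(x)=-(\partial_\tau\ln P)(\tau(x),x)$ for its forward rate. Viewing $\beta$ as a one-form, the chain rule gives
\begin{equation}\label{contact}
\beta=d\psi+f\,d\tau,\qquad\beta\wedge d\beta=d\psi\wedge df\wedge d\tau .
\end{equation}
For constant $\tau$ the fund is the rolling horizon bond of \cite{rut}. Then $\beta=d\psi$, so $N\nabla\psi\equiv0$, as required in Theorem \ref{income}. For variable $\tau$, $\beta$ is the standard contact form in the variables $(\psi,f,\tau)$.

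\begin{theorem}\label{fund}
Let this market satisfy (A1)--(A2), and let $\mathcal O$ be the set where $\nabla\psi,\nabla f,\nabla\tau$ are linearly independent.
\begin{itemize}
\item[(i)] If $r$ is continuous and $\mathcal O$ is dense, then $\rho(\theta)\to\inf r$, and there is no fixed income at a rate above $\inf r$.
\item[(ii)] If (A3) holds and $0\in\mathcal O$, then, with all coefficients evaluated at $0$,
\[
\rho(\theta)-r_0\sim\Big(\frac{9\,\kappa^2\,|\Lambda^\top\beta|^4}{16\,\theta\;\beta^\top H^{-1}\beta}\Big)^{1/3}.
\]
Here, with $\Omega_{ij}=\beta\cdot[Y_i,Y_j]$ and the operator norm,
\[
\frac1\kappa=\max_{t>0}\ t\,\big\|(t^2I+H_1)^{-1/2}\,\Omega\,(t^2I+H_1)^{-1/2}\big\| .
\]
For $n=3$ this reduces to $\kappa=\tr(H_1^{1/2})/|\Omega_{12}|$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:} On $\mathcal O$ we have $\beta\wedge d\beta\ne0$ by (\ref{contact}). Thus $\beta\neq0$, $\Pi$ is smooth, $\cD=\ker\beta$, and $d\beta$ does not vanish on $\cD$. Since $\beta\cdot[Y_i,Y_j]=-d\beta(Y_i,Y_j)$, (A4) holds with step $2$ at every point of $\mathcal O$. Corollary \ref{noincome} gives (i).

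In (ii) we have $d=1$, and we scale $z$ so that $\pi=\beta(0)^\top$. The coefficients $\alpha_i$ in (\ref{normal}) are linear in $\xi$. A loop $\xi(\cdot)$ based at $0$ changes $z$ by $\frac12\int\xi^\top\Omega\dot\xi\,dt$. By (\ref{agmon}),
\[
\frac1{c(1)}=\sup_\xi\frac{\big|\int\xi^\top\Omega\dot\xi\,dt\big|}{\int(|\dot\xi|^2+\xi^\top H_1\xi)\,dt},
\]
where $\xi\neq0$ ranges over the compactly supported Lipschitz functions. By Plancherel's theorem this is the stated maximum. For $n=3$ it is attained at $t^2=(\det H_1)^{1/2}$. Now apply Theorems \ref{main} and \ref{explicit} with $p=1$. \hfill$\Box$

\begin{example}
Let $n=3$, $\Lambda=(I_3,0)$ and $r=r_0+\frac12|x|^2$. Under the pricing measure let $X_i$ have drift $1-k_iX_i$, where $k_i>0$ and $k_1\ne k_2$. Let the market price of risk be constant. Then
\[
\ln P(\tau,x)=\ln P(\tau,0)-\sum_i\big(\tfrac12R_i(\tau)x_i^2+L_i(\tau)x_i\big),
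\]
where $R_i'=1-2k_iR_i-R_i^2$, $L_i'=R_i-(k_i+R_i)L_i$ and $R_i(0)=L_i(0)=0$. These functions are analytic, and positive for $\tau>0$. Also $L_i=\frac12\tau^2(1-k_i\tau+O(\tau^2))$. Hence $L=L(\tau_0)$ and $L'=L'(\tau_0)$ are linearly independent for all $\tau_0>0$ outside a discrete set. Fix such a $\tau_0$ and a vector $e$ outside their span, and let
\[
\tau(x)=\tau_0+\varepsilon\sin(e\cdot x),\qquad0\le\varepsilon<\tau_0 .
\]

If $\varepsilon=0$, then $\psi$ is a strictly concave quadratic with $\nabla\psi(0)=-L\ne0$. By Theorem \ref{income} there is a fixed income at a rate above $r_0$.

If $\varepsilon>0$, then $\beta(0)=-L$, $H_1=I$ and
\[
|\Omega_{12}|=|\beta\cdot\operatorname{curl}\beta|/|\beta|=\varepsilon|\det(L,L',e)|/|L| .
\]
Theorem \ref{fund} gives
\[
\rho(\theta)-r_0\sim\Big(\frac{3|L|^2}{2\varepsilon\,|\det(L,L',e)|}\Big)^{2/3}\theta^{-1/3}.
\]
So for every $\varepsilon>0$, no strategy in the fund and the bank account guarantees a rate above $r_0$.
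\end{example}

\section{Conclusion}

Correlation between securities and factors does not by itself provide a fixed income, even when a security carries no risk other than factor risk. Under (A1)--(A4), a finite step of the unhedgeable directions rules out any guaranteed rate above $r_0$, and it fixes the exact rate at which the optimal growth rate falls to $r_0$. For infinite step we have obtained a sharp bound on the exponent and a sufficient condition for a fixed income, but not a complete classification. The rate of convergence at degenerate or non-isolated minima of $r$ is also left open.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{limit}.} Since $2/s\le1$, a small multiple of any function in $C_c^\infty$ belongs to $\cG$. Applying this to a function equal to $|z|^2$ near $0$ gives $C_*>0$. If $\varphi$ is a Gaussian density and $g\in\cG$, then
\[
\int\varphi\,\cA g=\int(g-g(0))\,\cA\varphi\le\int c\,|\cA\varphi| .
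\]
Hence $C_*<\infty$.

For $g\in\cG$ and $\varepsilon>0$, the set of probabilities $\fm$ with $\int(U+\cA g)\,d\fm\le C_*+\varepsilon$ is weakly compact. Finitely many of these sets, for $g_1,\dots,g_J$, have a common point. Otherwise the convex hull of $\{(U+\cA g_i)_{i\le J}(z):z\in\R^d\}$ could be separated from $(-\infty,C_*+\varepsilon]^J$. This would give a convex combination $g\in\cG$ with $U+\cA g\ge C_*+\varepsilon$ everywhere, contrary to (\ref{Cstar}). By compactness there is an $\fm$ with
\[
\int(U+\cA g)\,d\fm\le C_*\qquad\mbox{for all }g\in\cG .
\]
The class $\cG$ contains $0$ and is invariant under translations. So It\^o's formula gives
\[
E\,g(Z+B)-E\,g(Z)\le\Delta\Big(C_*-\int U\,d\fm\Big),\qquad g\in\cG .
\]
This extends to every $g$ that is $1$-Lipschitz for the metric $c(z-z')$. Indeed, truncate $g$ between $\pm(R-c)^+$, mollify, and use dominated convergence. By the Kantorovich--Rubinstein theorem \cite[Theorems 1.3 and 1.14]{villani}, the supremum of the left side over such $g$ is the least expected distance among couplings of the laws of $Z+B$ and $Z$, and this minimum is attained. Disintegrating an optimal coupling gives $\mathsf K$. \hfill$\Box$

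\medskip
\noindent{\bf Proof of Lemma \ref{extension}.} The function $\inf_z[g(z)+\dd(y,(0,z))]$ is $1$-Lipschitz for $\dd$ and equals $g(z)$ at $(0,z)$. Truncate it between $\pm(R-\dd(0,y))^+$. For large $R$ both properties are kept, and the support becomes compact.

Now mollify in $z$. The result $G_0$ is still $1$-Lipschitz for $\dd$. The functions $G_0$ and $\cA G_0$ are continuous with compact support. If the radius is small, $|\cA G_0(0,z)-\cA g(z)|\le\eta/2$. Difference quotients along the flows of $\sum v_i\hat Y_i$, for constant unit vectors $v$, show that the distribution $\hat YG_0$ is a function with $|\hat YG_0|\le|\xi|_H$ a.e.

We smooth $G_0$ by Friedrichs' commutator argument, as in \cite{gn}. The bound $|\xi|_H$ vanishes on $\{\xi=0\}$, so the error must vanish there too. For this reason we mollify in $w$ only. Let $G_\varepsilon=G_0*\phi_\varepsilon$, where $\phi_\varepsilon$ is a mollifier in $w$ at scale $\varepsilon$. Integration by parts gives
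\begin{multline*}
\big(\hat Y_iG_\varepsilon-(\hat Y_iG_0)*\phi_\varepsilon\big)(\xi,w)\\
=\int G_0(\xi,w')\,\operatorname{div}_{w'}\big[(\alpha_i(\xi,w')-\alpha_i(\xi,w))\,\phi_\varepsilon(w-w')\big]\,dw' .
\end{multline*}
The divergence has integral zero, so we may replace $G_0(\xi,w')$ by $G_0(\xi,w')-G_0(\xi,w)$. Since $\alpha_i(0,\cdot)=0$, we have $|\nabla_w\alpha_i|\le C|\xi|$ on compact sets. The divergence therefore has $L^1$ norm at most $C|\xi|$. By the uniform continuity of $G_0$,
\[
|\hat YG_\varepsilon|\le(1+\eta_\varepsilon)|\xi|_H,\qquad\eta_\varepsilon\to0 .
\]
As $\nabla_wG_\varepsilon$ is bounded, $G_\varepsilon$ is Lipschitz. If we use the mollifier $\phi*\phi$ in place of $\phi$, it follows that all $w$-derivatives of $G_\varepsilon$ are Lipschitz as well. Finally, $\cA G_\varepsilon\to\cA G_0$ uniformly. Take $G=G_\varepsilon/(1+\eta_\varepsilon)$ with $\varepsilon$ small. \hfill$\Box$

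\medskip
\noindent{\bf Proof of Lemma \ref{steer}.} Note that $q^{-1/2}=\gamma^2\delta^2$ is much smaller than the available time $\gamma\delta^2$. Waiting at $p'$ costs at most $C\gamma\delta^2|p'|^2$, which is absorbed by the last term of (\ref{steercost}). So it suffices to construct paths of duration $O(q^{-1/2})$.

By (F2), if $\cB$ is small, we can join $p$ to $p'$ through $0$, inside $\{\chi=1\}$, with length at most $C(|p|+|p'|)^{1/s}<1$. Run at constant speed in time $q^{-1/2}$, this path costs at most
\[
Cq^{-1/2}(|p|+|p'|)^{2/s}=C\delta^4\big((|p|+|p'|)/\delta\big)^{2/s}.
\]
As $2/s<2$, this proves the lemma when $|p|+|p'|\ge R\delta$, for some $R=R(\eta)$.

Suppose that the lemma fails along a sequence $q\to\infty$ with $|p|+|p'|\le R\delta$. Along a subsequence, $\pi p/\delta\to\zeta$ and $\pi p'/\delta\to\zeta'$. In the coordinates $y$ we then have $D_\ell^{-1}p\to(0,\zeta)$ and $D_\ell^{-1}p'\to(0,\zeta')$. Choose a path of the $\hat Y_i$ between these two limits with
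\[
\frac12\int(|\xi|_H^2+|v|^2)\,dt\le c(\zeta'-\zeta)+\frac\eta2 .
\]
Apply its control to the fields $Y_i^\ell$, starting from $D_\ell^{-1}p$. By (F1) the resulting paths converge uniformly to the chosen one. By (F3) we can append a piece of duration one and constant speed $o(1)$ which ends exactly at $D_\ell^{-1}p'$. Call the whole path $\tilde y$ and its control $\tilde v$.

Then $D_\ell\tilde y(q^{1/2}t)$ is a path of the $Y_i$ from $p$ to $p'$, with control $\ell q^{1/2}\tilde v(q^{1/2}t)$ and length $O(\ell)$. Its cost is
\[
q^{-1/2}\ell^2\int\Big(\frac{r(D_\ell\tilde y)-r_0}{\ell^2}+\frac{|\tilde v|^2}2\Big)dt
\le\delta^4\Big(c(\zeta'-\zeta)+\frac\eta2+o(1)\Big),
\]
because $\ell^{-2}(r(D_\ell y)-r_0)\to\frac12|\xi|_H^2$ locally uniformly. Since $c$ is continuous, (\ref{steercost}) holds for large $q$ along the subsequence, a contradiction. \hfill$\Box$

\end{document}
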